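\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hQ}{\hat{\mathbb{Q}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\hat{\mathcal{E}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{On the accuracy of particle filters that agree with each other}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent runs of a Monte Carlo algorithm can agree and still be wrong. We prove that particle filters (PFs) escape this difficulty, on average over data generated by the model, when the runs are compared at \textit{fictitious observations}. Take a correctly initialized PF with unbiased resampling and any second filter independent of it. Accumulate over time the squared Hellinger distance between their predictive densities, and cap the sum at one. The mean of this observable quantity is equivalent, up to numerical constants, to the sum of the true errors of the two filters, measured in the same way. This holds for every state-space model, horizon and number of particles, with no mixing, boundedness or observability assumption. We deduce bounds for likelihood and state estimates, and a sequential certificate for a single data record. If the transition kernel satisfies a one-step Doeblin condition with constant $\varepsilon$, the cap can be removed: for arbitrary likelihoods, the long-run error is at most $144\varepsilon^{-2}$ times the long-run disagreement. This bound allows any initialization, and in that generality the order $\varepsilon^{-2}$ is optimal. For time-homogeneous Doeblin models we obtain a block-adaptive PF that almost surely attains a prescribed long-run predictive accuracy with a bounded number of particles.
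\end{abstract}

\section{Introduction}

A state-space model describes a hidden Markov signal through a sequence of noisy observations. Particle filters (PFs) approximate the posterior distribution of the signal by a population of weighted samples \citep{Gordon93,DelMoral04}. They are consistent as the population grows, but the size needed for a given accuracy varies by orders of magnitude between models. A user who wants to choose it automatically needs a computable statistic that is small when the filter is accurate \emph{and only then}. This paper is about the second requirement.

\subsection{Assessing the error of a particle filter}

A priori error bounds that hold uniformly in time rely on stability properties of the model; see \citet{DelMoral04} and, for recent results on non-compact spaces, \citet{DelMoralGerber26}. Their constants are seldom available in practice. Time-averaged consistency holds more generally, without a rate \citep{vanHandel09}.

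Among a posteriori methods, \citet{Fox03} adjusts the number of particles to control a single sampling step. The variance estimators of \citet{ChanLai13}, \citet{LeeWhiteley18} and \citet{OlssonDouc19} account for the propagation of errors, and they are consistent as the number of particles grows. At a fixed number of particles, however, the true variance may be due to events that a typical run does not contain. \citet{ChatterjeeDiaconis18} showed that an empirical variance can signal convergence long before it occurs, even in plain importance sampling. The same objection applies to comparisons of independent runs in the manner of \citet{GelmanRubin92}, since all the runs may miss the same region.

Non-asymptotic bounds can be computed if more information is available. Bidirectional Monte Carlo \citep{Grosse15} uses an exact posterior sample, and is therefore run on simulated data. The estimator of \citet{Cusumano17} measures the divergence from a reference algorithm whose accuracy is assumed.

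\subsection{Predictive statistics and the converse problem}

\citet{Elvira17} proposed to assess a PF in the observation space. They draw fictitious observations from the predictive distribution of the filter, rank the actual observation among them, and adapt the number of particles by testing the ranks for uniformity. They proved that convergence of the filter makes the ranks uniform.

\citet{Elvira21} asked for the converse, which is what justifies acting on the test. They showed that, at a fixed time, an exactly uniform rank among $K$ fictitious observations determines $K$ moments of the probability integral transform. Uniformity for all $K$ then identifies the predictive density. This statement concerns exact uniformity for one fixed forecast. A running filter provides only approximate uniformity, pooled over different random forecasts, and pooled uniformity does not imply correctness for general forecasters \citep{Hamill01,Gneiting07}.

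\subsection{Contributions}

We keep the fictitious observations but use them to compare two filters that process the same data. One of them is a PF with unbiased resampling, and the other is arbitrary. Throughout, the data are generated by the model, and expectations and probabilities include the randomness of the data.

Our main result, Theorem \ref{thMain}, applies to every state-space model when the PF is correctly initialized. It states that the cumulative predictive errors of the two filters and their cumulative disagreement, each capped at one, have comparable means. The constants are numerical. Two independent PFs that agree are therefore both accurate. Moreover, a PF is often used as the ground truth in the evaluation of other filters (see, e.g., \citealp{Bach26}), and the theorem shows that agreement with it is conclusive without a prior check of its convergence. Because the disagreement statistic is bounded, its mean can be estimated with finite-sample guarantees. Theorem \ref{thRecord} uses this to certify a filter on one data record.

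We then turn to long horizons. Under a one-step minorization of the transition kernel, and with no condition on the likelihood, Theorem \ref{thUniform} bounds the uncapped error linearly in the uncapped disagreement, plus a term that vanishes in the Doeblin case. In that case, Theorem \ref{thState} gives a time-uniform bound for state estimates. If the model is also time-homogeneous, Theorem \ref{thAdaptive} gives an almost sure guarantee for a block-adaptive PF.

The proofs combine known tools. A PF that is fed its own fictitious observations generates data with exactly the law of the model. This is a form of the unbiasedness of its likelihood estimate, which also underlies \citet{Andrieu10} and \citet{Grosse15}. Comparisons between path distances and sums of one-step Hellinger distances belong to the theory of Hellinger processes \citep[Chapter V]{JacodShiryaev03}; see also \citet{Jayram09} and \citet{Foster21}. The step we add is to stop the comparison at a time that does not depend on the randomness of the PF. This preserves unbiasedness and allows the disagreement to be measured along the actual data. We are not aware of an earlier bound of the error of a PF by a bounded between-run statistic with model-free constants.

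\subsection{Organization of the paper}

Section \ref{secBackground} defines the filters and the statistics. Section \ref{secConverse} treats arbitrary models, Section \ref{secUniform} gives the time-uniform bounds, and Section \ref{secAdaptive} analyzes the adaptive algorithm. Section \ref{secExamples} contains three examples that delimit the results, and Section \ref{secConclusions} concludes. The longer proofs are in the appendices.

\section{Background}\label{secBackground}

\subsection{State-space models and particle filtering}

The signal and the observations take values in standard Borel spaces $\cX$ and $\mathcal{Y}$, and
\[
X_0\sim\pi_0,\qquad X_t\sim\kappa_t(dx|X_{t-1}),\qquad Y_t\sim g_t^{y}(X_t)\,dy,
\]
where the observations are conditionally independent given the signal and $dy$ is a $\sigma$-finite measure. We write $(f,\alpha)=\int f\,d\alpha$ and $\kappa_t\alpha=\int\kappa_t(\cdot|x)\alpha(dx)$. The optimal filter $\pi_t$ is the law of $X_t$ given $Y_{1:t}$, and $p_t$ is the probability density function (pdf) of $Y_t$ given $Y_{1:t-1}$.

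The randomness of an algorithm is represented by \emph{seeds}. The seeds $V,U_0,U_1,\ldots$ are independent of each other and of the signal and observations. All maps below are measurable and defined for every observation sequence.

\begin{definition}\label{defCandidate}
A \emph{candidate filter} computes, for each $t$, a pdf $q_t$ on $\mathcal{Y}$ from $(V,y_{1:t-1})$.
\end{definition}

\begin{definition}\label{defPF}
An \emph{unbiased PF} computes a probability measure $\hat\pi_0$ from $U_0$ and, for $t\ge1$, a probability measure $\hat\xi_t$ from $(U_{0:t},y_{1:t-1})$ whose average over $U_t$ is $\kappa_t\hat\pi_{t-1}$. It then sets
\[
\hat p_t(y)=(g_t^y,\hat\xi_t),\qquad (f,\hat\pi_t)=\frac{(fg_t^{y_t},\hat\xi_t)}{\hat p_t(y_t)}.
\]
We assume $\hat p_t(y)<\infty$, and set $\hat\pi_t=\hat\xi_t$ if $\hat p_t(y_t)=0$. The PF is \emph{correctly initialized} if the average of $\hat\pi_0$ is $\pi_0$.
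\end{definition}

In the bootstrap filter (BF), $\hat\xi_t$ is the empirical measure of $M$ independent draws from $\kappa_t\hat\pi_{t-1}$. Definition \ref{defPF} also covers residual, stratified, systematic and adaptive resampling. The number of particles may depend on the past of the filter, as in \citet{Elvira21}. The candidate can be a second PF with any proposal, a Kalman-type filter, or a learned predictor.

Conditioning successively on the seeds gives the classical unbiasedness identity \citep{DelMoral04}. For $s<t$, $f\ge0$, and fixed $U_{0:s}$ and $y_{1:t}$,
\begin{equation}\label{eqUnbiased}
\E_{U_{s+1:t}}\Big[(f,\hat\pi_t)\prod_{u=s+1}^t\hat p_u(y_u)\Big]
=\E_{X_s\sim\hat\pi_s}\Big[f(X_t)\prod_{u=s+1}^t g_u^{y_u}(X_u)\Big].
\end{equation}

\subsection{Errors, disagreement and fictitious observations}

Let $h(p,q)=1-\int\sqrt{pq}\in[0,1]$ be the squared Hellinger distance. It is convex in each argument, it is at most the total variation distance, and $\sqrt h$ is a metric. Put $d_t=h(\hat p_t,q_t)$ and
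\[
\cE_T=\sum_{t=1}^Th(q_t,p_t),\qquad \hE_T=\sum_{t=1}^Th(\hat p_t,p_t),\qquad \cD_T=\sum_{t=1}^Td_t .
\]
The errors $\cE_T$ and $\hE_T$ involve the optimal filter, whereas the disagreement $\cD_T$ does not. Each of the three is at most twice the sum of the other two.

One fictitious observation per step is enough to estimate $d_t$. Using fresh randomness, draw $\tilde Y_t$ from $(\hat p_t+q_t)/2$ and set
\begin{equation}\label{eqStat}
\tilde d_t=1-\frac{2\sqrt{\hat p_t(\tilde Y_t)\,q_t(\tilde Y_t)}}{\hat p_t(\tilde Y_t)+q_t(\tilde Y_t)}.
\end{equation}
Then $\tilde d_t\in[0,1]$ has conditional mean $d_t$. For two BFs it costs $2M$ likelihood evaluations, and the observations need not be scalar.

\section{A converse theorem for arbitrary models}\label{secConverse}

\subsection{Notation and two lemmas}

Fix $T$ and define
\[
Z_t=\prod_{u\le t}p_u(y_u),\qquad \hat Z_t=\prod_{u\le t}\hat p_u(y_u),\qquad Z^q_t=\prod_{u\le t}q_u(y_u).
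\]
We consider three laws of $(U_{0:T},V,Y_{1:T})$. The seeds have the same distribution under all of them. Given the seeds, $Y_{1:T}$ has pdf $Z_T$ under $\Pb$, pdf $\hat Z_T$ under $\hQ$, and pdf $Z_T^q$ under $\Q$. Thus $\Pb$ is the actual law, and under $\hQ$ or $\Q$ one of the filters generates the data. Expectations and $L_2$ norms without a subscripted law refer to $\Pb$.

Let $\cF_t=\sigma(U_{0:T},V,Y_{1:t})$ and $\cV_t=\sigma(V,Y_{1:t})$. For a stopping time $\sigma\le T$, and two laws whose restrictions to $\cF_\sigma$ have densities $z$ and $z'$, write
\[
h_\sigma=\frac12\int(\sqrt z-\sqrt{z'})^2,\qquad \Lambda_\sigma=\frac12\int\frac{(z-z')^2}{z+z'} .
\]
The first integrand is at most the second, so $h_\sigma\le\Lambda_\sigma$. Both are $f$-divergences, so neither increases when the $\sigma$-algebra is reduced. By the triangle inequality in $L_2$, any $\cF_T$-measurable $G$ with $|G|\le1$ satisfies
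\begin{equation}\label{eqTransfer}
\big|\,\|G\|_{L_2(Q)}-\|G\|_{L_2(Q')}\big|\le\sqrt{2h_T(Q,Q')} .
\end{equation}

The first lemma is a version of the Hellinger-process inequalities cited in the introduction. We include a proof to obtain explicit constants.

\begin{lemma}\label{lemChain}
Let $Q$ and $Q'$ agree on $\cF_0$, let $r_t$ and $r_t'$ be their conditional pdfs of $Y_t$ given $\cF_{t-1}$, and let $\cS_t=\sum_{u\le t}h(r_u,r_u')$. For every stopping time $\sigma\le T$,
\begin{align}
\Lambda_\sigma(Q,Q')&\le\min\big\{4\E_Q[\cS_\sigma],\;6\E_Q[1\wedge\cS_\sigma]\big\},\label{eqChainUp}\\
\E_Q[1\wedge\cS_\sigma]&\le4h_\sigma(Q,Q').\label{eqChainLow}
\end{align}
\end{lemma}

\begin{proof}
Work under $Q$. Put $L_t=\prod_{u\le t}r_u'(Y_u)/r_u(Y_u)$ and $F_t=(1-L_t)/(1+L_t)\in[-1,1]$. Since $\int(z-z')=0$,
\[
\Lambda_\sigma=\int\frac{z(z-z')}{z+z'}=\E_Q[F_\sigma].
\]
Let $w=L_{t-1}/(1+L_{t-1})$ and $m=(1-w)r_t+wr_t'$. Then $F_{t-1}=1-2w$ and $F_t=1-2w\,r_t'(Y_t)/m(Y_t)$. If $w=0$ the increment vanishes. Otherwise, the identity $(m-r_t)(m-r_t')=-w(1-w)(r_t-r_t')^2$ gives
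\[
\E_Q[F_t-F_{t-1}|\cF_{t-1}]=2w\Big(1-\int\frac{r_tr_t'}{m}\Big)=2w\int\frac{w(1-w)(r_t-r_t')^2}{m}.
\]
By the Cauchy--Schwarz inequality, $w(1-w)(\sqrt{r_t}+\sqrt{r_t'})^2\le m$. The conditional increment is therefore at most $4h(r_t,r_t')$, and $\E_Q[F_\sigma]\le4\E_Q[\cS_\sigma]$.

Since $\cS_t$ is $\cF_{t-1}$-measurable, $\sigma'=\max\{t\le\sigma:\cS_t\le1\}$ is a stopping time. Hence
\[
\E_Q[F_\sigma]\le4\E_Q[\cS_{\sigma'}]+2Q(\cS_\sigma>1)\le6\E_Q[1\wedge\cS_\sigma].
\]

For \eqref{eqChainLow}, note that $\sqrt{L_t}\,e^{\cS_t}$ is a supermartingale, because $(1-a)e^a\le1$. As $\E_Q\sqrt{L_\sigma}=1-h_\sigma$, this gives $\E_Q[\sqrt{L_\sigma}\cS_\sigma]\le h_\sigma$. Also $\E_Q(1-\sqrt{L_\sigma})^2\le2h_\sigma$. Now use $b\le2xb+(1-x)^2$, valid for $b\in[0,1]$, with $b=1\wedge\cS_\sigma$ and $x=\sqrt{L_\sigma}$.
\end{proof}

\begin{lemma}\label{lemCore}
Let $\sigma\le T$ be a stopping time of the smaller filtration $(\cV_t)$.
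\begin{itemize}
\item[(i)] If the PF is correctly initialized, then $\hQ=\Pb$ on $\cV_T$ and $\Lambda_\sigma(\Pb,\Q)\le\Lambda_\sigma(\hQ,\Q)$.
\item[(ii)] If $Z_t^q\le RZ_t$ whenever $t<\sigma$, then, for any initialization,
\[
\Lambda_\sigma(\hQ,\Q)\le R\min\big\{4\E[\cD_\sigma],\;6\E[1\wedge\cD_\sigma]\big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eqUnbiased}, the average of $\hat Z_T$ over $U_{0:T}$ is $Z_T$, which is the first claim. The densities $Z_\sigma$ and $Z^q_\sigma$ do not depend on $U_{0:T}$. So $\Lambda_\sigma(\Pb,\Q)$ can be computed on $\cV_\sigma$, where $\Pb$ may be replaced by $\hQ$. Enlarging $\cV_\sigma$ to $\cF_\sigma$ cannot decrease the divergence.

(ii) Apply \eqref{eqChainUp} with $Q=\Q$ and $Q'=\hQ$. Both $\cD_\sigma$ and $1\wedge\cD_\sigma$ are sums of their increments. The increment at time $t$ is non-negative, $\cF_{t-1}$-measurable, and vanishes unless $t-1<\sigma$. On that event $Z^q_{t-1}\le RZ_{t-1}$, so its mean under $\Q$ is at most $R$ times its mean under $\Pb$.
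\end{proof}

\subsection{Error bounds}

\begin{theorem}\label{thMain}
Consider any state-space model, a correctly initialized unbiased PF and a candidate filter. Let $T\ge1$ and $\Delta_T=\E[1\wedge\cD_T]$.
\begin{itemize}
\item[(a)] The predictive errors satisfy
\[
\tfrac12\Delta_T\;\le\;\E[1\wedge\cE_T]+\E[1\wedge\hE_T]\;\le\;720\,\Delta_T .
\]
\item[(b)] The likelihood estimate satisfies $\E\big[\big((\hat Z_T/Z_T)^{1/2}-1\big)^2\big]\le216\,\Delta_T$.
\item[(c)] If $f:\cX\to[0,1]$ and $m_T\in[0,1]$ is any estimate computed from $(V,Y_{1:T})$, then
\[
\|m_T-(f,\pi_T)\|_2\le\|m_T-(f,\hat\pi_T)\|_2+15\sqrt{\Delta_T}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\sigma$ be the first $t\le T$ with $Z^q_t>3Z_t$, or $T$ if there is none, and let $G=\{Z^q_\sigma>3Z_\sigma\}\in\cV_\sigma$. Lemma \ref{lemCore} gives
\begin{equation}\label{eqStopped}
\Lambda_\sigma(\Pb,\Q)\le\Lambda_\sigma(\hQ,\Q)\le18\Delta_T .
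\end{equation}

We now remove the stopping. Outside $G$ we have $\sigma=T$. So for any two laws $Q,Q'$ with densities $z,z'$ on $\cF_\sigma$,
\begin{equation}\label{eqUnstop}
h_T(Q,Q')\le\frac12\int_{G^c}(\sqrt z-\sqrt{z'})^2+\frac12\int_G(z+z').
\end{equation}
For the pair $(\Pb,\Q)$ we have $z'>3z$ on $G$, and hence $(z-z')^2/(z+z')\ge(z+z')/4\ge z$ there. With \eqref{eqStopped} and \eqref{eqUnstop}, this yields
\[
h_T(\Pb,\Q)\le4\Lambda_\sigma(\Pb,\Q)\le72\Delta_T,\qquad \Pb(G)\le2\Lambda_\sigma(\Pb,\Q)\le36\Delta_T .
\]
For the pair $(\Pb,\hQ)$, the triangle inequality and \eqref{eqStopped} give $h_\sigma(\Pb,\hQ)\le72\Delta_T$. Since $\hQ(G)=\Pb(G)$, \eqref{eqUnstop} gives
\begin{equation}\label{eqPQhat}
h_T(\Pb,\hQ)\le108\Delta_T .
\end{equation}

The upper bound in (a) follows from \eqref{eqChainLow}, since $4(72+108)=720$. The lower bound follows from $\cD_T\le2\cE_T+2\hE_T$. The expectation in (b) is at most $2h_T(\Pb,\hQ)$.

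For (c), identity \eqref{eqUnbiased} shows that $(f,\pi_T)$ is the conditional mean of $(f,\hat\pi_T)$ given $\cV_T$ under $\hQ$. Since $\Pb=\hQ$ on $\cV_T$, Jensen's inequality gives
\[
\|m_T-(f,\pi_T)\|_2\le\|m_T-(f,\hat\pi_T)\|_{L_2(\hQ)} .
\]
Apply \eqref{eqTransfer} and \eqref{eqPQhat}, and note that $\sqrt{216}<15$.
\end{proof}

Part (c) requires no observability: $f$ may be a feature of the state that has no effect on the observations.

\begin{remark}[A converse for ranks]\label{remRank}
Draw $Y\sim q_t$ and $Y'\sim\hat p_t$ independently, and rank them by the ratio $q_t/\hat p_t$. Set $A_t=1$ if $Y$ ranks higher and $A_t=0$ otherwise, breaking ties by a fair coin. Conditionally on the two pdfs,
\[
2\Pb(A_t=1)-1=\frac12\iint|q_t(y)\hat p_t(y')-q_t(y')\hat p_t(y)|\,dy\,dy'\ge\frac12\int|q_t-\hat p_t|\ge d_t .
\]
Hence $\Delta_T\le\E[\cD_T]\le\sum_{t\le T}(2\E[A_t]-1)$. The deviations of these ranks from uniformity cannot cancel over time, and their sum bounds the errors in Theorem \ref{thMain} and in Theorem \ref{thUniform} below. In this sense, a rank with $K=1$ is sufficient.
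\end{remark}

\subsection{Assessment on a single data record}

Run $N$ independent copies of a correctly initialized unbiased PF on the same record. Compare each with the candidate through \eqref{eqStat}, obtaining statistics $\tilde d_t^{(i)}$, and let
\[
\bar\Delta_t=\frac1N\sum_{i=1}^N\Big(1\wedge\sum_{u\le t}\tilde d_u^{(i)}\Big).
\]

\begin{theorem}\label{thRecord}
For any state-space model, any candidate filter and any $\theta,\eta\in(0,1]$,
\[
\Pb\big(\text{there is $t\ge1$ with }\bar\Delta_t\le\theta\text{ and }\cE_t\ge\eta\big)\le\frac{76\,\theta}{\eta}+e^{-N\theta/4}.
\]
\end{theorem}

\begin{proof}
It suffices to treat $t\le T$ and let $T\to\infty$. Let $v_t$ be the average of $\bar\Delta_t$ over the seeds of the PFs and the fictitious observations. It is a function of $(V,y_{1:t-1})$ and is non-decreasing in $t$. So $\sigma=\max\{t\le T:v_t\le2\theta\}$, with $v_0=0$, is a $(\cV_t)$-stopping time.

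Given the seeds and the data, the statistics $\tilde d_u$ of one copy are independent. Since $1\wedge\sum\tilde d_u\ge1-\prod(1-\tilde d_u)$, the conditional mean of $1\wedge\sum_{u\le t}\tilde d_u$ is at least
\[
1-\prod_{u\le t}(1-d_u)\ge(1-e^{-1})(1\wedge\cD_t).
\]
Under $\Q$, the seeds of the PF are independent of $(V,Y_{1:T})$. Therefore $\E_{\Q}[1\wedge\cD_\sigma]\le2\theta/(1-e^{-1})$. Lemma \ref{lemCore}(i) and \eqref{eqChainUp} give $\Lambda_\sigma(\Pb,\Q)\le19\theta$. By \eqref{eqChainLow} and Markov's inequality, $\Pb(\cE_\sigma\ge\eta)\le76\theta/\eta$. This covers all $t\le\sigma$.

If $\bar\Delta_t\le\theta$ for some $t\in(\sigma,T]$, then $\bar\Delta_{\sigma+1}\le\theta$. Given $(V,Y_{1:T})$, the variable $\bar\Delta_{\sigma+1}$ is an average of $N$ i.i.d.\ variables in $[0,1]$ with mean above $2\theta$. By the multiplicative Chernoff bound, this event has probability at most $e^{-N\theta/4}$.
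\end{proof}

\section{Time-uniform error bounds}\label{secUniform}

With a fixed number of particles, $\cD_T$ typically grows linearly and Theorem \ref{thMain} eventually carries no information. The cap cannot be removed for general models (Section \ref{exStatic}). It can be removed when the signal regenerates.

\begin{assumption}[Minorization]\label{asMinor}
There are a measurable $\rho:\cX\to[0,1]$ and a probability measure $\nu$ such that $\kappa_t(\cdot|x)\ge\rho(x)\nu$ for all $t$ and $x$.
\end{assumption}

We speak of the \emph{Doeblin case} when $\rho\equiv\varepsilon>0$. It is implied by the mixing assumption of \citet{Elvira21} with $m=1$, and we do not need their bounds on the likelihood. A non-constant $\rho$ accommodates unbounded dynamics. For example, the Gaussian kernel $\mathcal N(\phi(x),\Sigma)$ on $\mathbb R^{d}$, with $\Sigma$ invertible, satisfies Assumption \ref{asMinor} with $\nu=\mathcal N(0,\Sigma/2)$ and $\rho(x)=2^{-d/2}\exp\{-\phi(x)^\top\Sigma^{-1}\phi(x)\}$.

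\begin{theorem}\label{thUniform}
Let Assumption \ref{asMinor} hold and let $\varepsilon\in(0,1]$. For any unbiased PF, with any initialization, any candidate filter and any $T\ge1$,
\[
\E[\cE_T]\le\frac{144}{\varepsilon^2}\,\E[\cD_T]+\frac4\varepsilon+\sum_{t=0}^{T-1}\Pb\big(\rho(X_t)<\varepsilon\ \text{ or }\ (\rho,\hat\pi_t)<\varepsilon\big).
\]
In the Doeblin case $\rho\equiv\varepsilon$, the last sum vanishes.
\end{theorem}

The proof is in Appendix \ref{apUniform}. Of the two events in the last sum, the first concerns only the prior law of the signal and the second is observed by the algorithm. The error of the PF itself is bounded through $\hE_T\le2\cE_T+2\cD_T$. In the Doeblin case this gives
\begin{equation}\label{eqEta}
\frac{\E[\hE_T]}{T}\le\eta_T:=\frac{290}{\varepsilon^2}\,\frac{\E[\cD_T]}{T}+\frac{8}{\varepsilon T}.
\end{equation}

\begin{theorem}\label{thState}
In the Doeblin case of Theorem \ref{thUniform}, let $f:\cX\to[0,1]$ and let $m_t\in[0,1]$ be computed from $(V,Y_{1:t})$. For all $n,T\ge1$,
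\[
\frac1T\sum_{t=1}^T\|m_t-(f,\pi_t)\|_2^2\le\frac3T\sum_{t=1}^T\|m_t-(f,\hat\pi_t)\|_2^2+217\,n\,\eta_T+6(1-\varepsilon)^n .
\]
\end{theorem}

The proof is in Appendix \ref{apState}. For small $\eta_T$, the choice $n=\lceil\varepsilon^{-1}\log(1/\eta_T)\rceil$ makes the last two terms of order $\varepsilon^{-1}\eta_T\log(1/\eta_T)$.

\section{Block-adaptive selection of the number of particles}\label{secAdaptive}

The algorithm in Table \ref{tabAlg} has the block structure of \citet{Elvira21}, with the rank test replaced by the statistic \eqref{eqStat}. The two filters interact only at the ends of blocks, through the choice of the number of particles.

\begin{table}[ht]
\centering
\caption{Two BFs with a block-adaptive number of particles.}\label{tabAlg}
\begin{tabular}{|p{0.92\textwidth}|}
\hline
\begin{enumerate}
\item \textbf{[Initialization]} Choose a tolerance $\theta\in(0,1)$ and integers $W,M_1\ge1$. Initialize two BFs.
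\item \textbf{[For $n=1,2,\ldots$]}
\begin{enumerate}
\item \textbf{Filtering.} Advance both BFs through the next $nW$ observations, each with $M_n$ particles and its own seeds.
\item \textbf{Fictitious observations.} At each of these steps, compute $\tilde d_t$ by \eqref{eqStat}. Let $b_n$ be the mean of $\tilde d_t$ over the block, and $c_n$ its mean over all times so far.
\item \textbf{Adaptation.} If $b_n>\theta$, set $M_{n+1}=2M_n$. If $b_n\le\theta/4$ and $c_n\le\theta$, set $M_{n+1}=\lceil M_n/2\rceil$. Otherwise set $M_{n+1}=M_n$.
\end{enumerate}
\end{enumerate}\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thAdaptive}
Suppose that the model is time-homogeneous and that $\kappa(\cdot|x)\ge\varepsilon\nu$ for all $x$, with $\varepsilon>0$. For any likelihood, the algorithm in Table \ref{tabAlg} has the following properties almost surely.
\begin{itemize}
\item[(a)] The number of particles is bounded: $\sup_nM_n<\infty$.
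\item[(b)] Both $\limsup_T\cE_T/T$ and $\limsup_T\hE_T/T$ are at most $144\,\theta/\varepsilon^2$.
\item[(c)] With finitely many exceptions, the number of particles is doubled only after a block on which the true mean error of one of the two BFs exceeded $\theta/8$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{apAdaptive}. To obtain a long-run error of at most $\eta$, it is enough to know a lower bound on $\varepsilon$ and to set $\theta=\varepsilon^2\eta/144$. The required number of particles can be arbitrarily large even when $\varepsilon=1$, as the first example below shows, and the algorithm finds a sufficient number by itself.

\section{Examples}\label{secExamples}

In each example, the PF and the candidate are independent BFs with $M$ particles.

\subsection{The need for fictitious observations}\label{exSpike}

Let the states be i.i.d., so that $\varepsilon=1$, and let the observations lie on the circle $[0,1)$. With probability $1/2$ the state is a symbol $*$ and $Y_t$ is uniform. Otherwise, $X_t$ is uniform on the circle and $Y_t$ is uniform on the arc of length $M^{-3}$ centered at $X_t$. Then $p_t\equiv1$, $Z_T=1$ and $\pi_t(\{*\})=1/2$.

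Fix $T$ and $K$, and let $M\to\infty$. With probability tending to one, no actual observation falls in the arc of a current particle. Both filters then give the state $*$ probability one, both likelihood estimates converge in probability to $2^{-T}$, and both effective sample sizes are close to $M/2$. The two runs agree on these outputs, although their state and likelihood estimates are wrong.

The ranks of the actual observations do not reveal the failure either. The predictive distribution function is an average of $M$ i.i.d.\ terms in $[0,1]$ with the correct mean, so its mean absolute error at any point is at most $1/(2\sqrt M)$. By coupling, the joint law of the $T$ ranks among $K$ fictitious observations is within $KT/(2\sqrt M)$ of the uniform law in total variation.

On the other hand, each predictive pdf has about half of its mass on arcs of total length at most $M^{-2}$. The arcs of the two filters are disjoint with probability tending to one. Hence $d_t\to1/2$ in probability, and \eqref{eqStat} detects the failure within a few steps.

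\subsection{The need for the cap and for averaging over the data}\label{exStatic}

Let $M,T\ge2$ and $\alpha=1/(2MT)$. Let $X_t=X_0$ be a Bernoulli$(\alpha)$ variable, let $Y_t=X_t$, and initialize both filters with $M$ draws from the prior. If $X_0=1$ and a filter has no particle at $1$, its error equals one at every $t\ge2$. So
\[
\E[\cE_T]\ge\alpha(1-M\alpha)(T-1)\ge\alpha(T-1)/2.
\]
At time one, $\E[d_1]\le2\alpha$. Later, the filters disagree only if exactly one of them has a particle at $X_0$. This has probability at most $2M\alpha^2+2\alpha^M\le4M\alpha^2$. Thus $\E[\cD_T]\le4\alpha$ and
\[
\E[\cE_T]\ge\frac{T-1}{8}\,\E[\cD_T].
\]
No uncapped bound with a numerical constant can therefore hold for all models. Moreover, on the particular record $Y_t\equiv1$, the two filters are identical and wrong with probability at least $1-1/T$. So Theorem \ref{thMain} cannot hold separately for every record.

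\subsection{Optimality of the order $\varepsilon^{-2}$}\label{exSharp}

Let $\varepsilon\le1/20$. The states are $\mathsf b$, $\mathsf o$, $\mathsf z$ and $M^3$ further states called keys. At each step the signal jumps to $\mathsf o$ with probability $\varepsilon$. Otherwise, $\mathsf o$ moves to a uniform key, a key moves to $\mathsf z$, and $\mathsf z$ and $\mathsf b$ do not move. Every state other than $\mathsf b$ is observed exactly. The state $\mathsf b$ emits $\mathsf o$, $\mathsf z$ or a uniform key, each with probability $1/3$. The signal starts at $\mathsf z$, and both filters start at $\mathsf b$.

Fix $T$ and let $M\to\infty$. With probability tending to one, no particle ever holds the true key, so no particle reaches $\mathsf z$. By induction and the law of large numbers, both filtering measures equal $w_t\delta_{\mathsf o}+(1-w_t)\delta_{\mathsf b}$ up to an error that vanishes in probability. Here $w_0=0$, $w_t=0$ if $Y_t\ne\mathsf o$, and otherwise
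\[
w_t=\frac{\varepsilon}{\varepsilon+(1-\varepsilon)(1-w_{t-1})/3}\le6\varepsilon .
\]
In the limit, the two predictive pdfs at time $t+1$ differ only in the keys drawn from $\mathsf o$, whose mass is at most $w_t$. Since $\Pb(Y_t=\mathsf o)=\varepsilon$, we get $\E[d_{t+1}]\le6\varepsilon^2+o(1)$.

When $X_t\ne\mathsf o$, the true predictive law is $\varepsilon\delta_{\mathsf o}+(1-\varepsilon)\delta_{\mathsf z}$, and the error at time $t+1$ tends to
\[
1-\frac{1-\varepsilon}{\sqrt3}-\sqrt{\varepsilon\Big(\varepsilon+\frac{1-\varepsilon}{3}\Big)}>0.28 .
\]
So for every $T$ and all large $M$, we have $\E[\cE_T]\ge T/4$ and $\E[\cD_T]\le7\varepsilon^2T$. The coefficient $144\varepsilon^{-2}$ in Theorem \ref{thUniform} cannot be replaced by one below $\varepsilon^{-2}/28$. The example uses the freedom of initialization that the theorem allows.

\section{Summary and conclusions}\label{secConclusions}

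We have studied whether a computable predictive statistic can certify a PF when the data follow the model. For the disagreement between an unbiased PF and an independent filter, we have proved the following.
\begin{itemize}
\item[(a)] For every model, with a correctly initialized PF, the mean capped disagreement is equivalent to the sum of the mean capped predictive errors. It also controls the likelihood estimate and, together with the discrepancy between the two state estimates, their errors.
\item[(b)] Under a one-step Doeblin condition, the long-run disagreement bounds the long-run error for any likelihood and any initialization, with a factor of optimal order $\varepsilon^{-2}$.
\item[(c)] For time-homogeneous Doeblin models, a block-adaptive rule based on this statistic attains a prescribed long-run predictive accuracy with a bounded number of particles.
\end{itemize}
The numerical constants have not been optimized, and we report no simulations. The statistic measures the error of the filters and is not a test of the model. Once that error has been certified, the ranks of \citet{Elvira17} remain available to test the model.

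\appendix

\section{Proof of Theorem \ref{thUniform}}\label{apUniform}

We divide time into phases that begin at regenerations of the signal. Each phase contributes a bounded expected error, and the number of phases is controlled by the disagreement.

\medskip\noindent\textit{Construction of the phases.}
We use the splitting of \citet{Nummelin78}. At time $t$, draw a Bernoulli$(\varepsilon)$ coin $C_t$, independently of the past and of the seeds. If $\rho(X_{t-1})\ge\varepsilon$, draw $X_t$ from $\nu$ when $C_t=1$, and from $(\kappa_t(\cdot|X_{t-1})-\varepsilon\nu)/(1-\varepsilon)$ when $C_t=0$. Otherwise, ignore the coin and use $\kappa_t$. This leaves the law of the model unchanged.

Call $t$ \emph{admissible} if $\rho(X_{t-1})\ge\varepsilon$ and $(\rho,\hat\pi_{t-1})\ge\varepsilon$. Call it \emph{available} if it is admissible and does not belong to a phase that started earlier. A phase starts at every available $s\le T$ with $C_s=1$.

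Let $p^\nu_{s,t}$ be the predictive pdf of $Y_t$ given $Y_{s:t-1}$ when $X_s\sim\nu$. In the phase that starts at $s$, write
\[
Z^\nu_t=\prod_{u=s}^tp^\nu_{s,u}(y_u),\qquad Z^q_t=\prod_{u=s}^tq_u(y_u).
\]
The last time $\sigma$ of the phase is the first $t\ge s$ with $Z_t^q>2Z_t^\nu$ (an upward exit) or $Z_t^q\le\varepsilon Z_t^\nu/4$ (a downward exit). If there is no exit, $\sigma=T$. Let $N$ be the number of phases.

The event that a phase starts at $s$ is determined by $(V,U_{0:s-1},X_{0:s-1},Y_{1:s-1},C_{1:s})$. Condition on these variables, on that event, and denote the conditional law by $\Pb^\nu$. Under $\Pb^\nu$, the observations $Y_{s:T}$ have pdf $Z_T^\nu$ and are independent of $U_{s:T}$.

\medskip\noindent\textit{The number of phases.}
Define $\Q$ and $\hQ$ as in Section \ref{secConverse}, for the times $s,\ldots,T$ and with the conditioning variables held fixed. An upward exit has $\Pb^\nu$-probability at most $1/2$, because its $\Q$-probability is at least twice as large.

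Let $G$ be the event of a downward exit. It does not depend on $U_{s:T}$. Since $s$ is admissible, $\kappa_s\hat\pi_{s-1}\ge\varepsilon\nu$, and \eqref{eqUnbiased} gives $\hQ(G)\ge\varepsilon\Pb^\nu(G)$. The definition of $G$ gives $\Q(G)\le\varepsilon\Pb^\nu(G)/4\le\hQ(G)/4$. Restricting the two laws to $\{G,G^c\}$, we obtain
\[
\Lambda_\sigma(\hQ,\Q)\ge\frac{(\hQ(G)-\Q(G))^2}{2(\hQ(G)+\Q(G))}\ge\frac9{40}\hQ(G)\ge\frac{9\varepsilon}{40}\Pb^\nu(G).
\]
Lemma \ref{lemCore}(ii), with $\Pb^\nu$ in place of $\Pb$ and $R=2$, bounds the left side by $8\E^\nu\sum_{t=s}^\sigma d_t$. Hence
\[
\Pb^\nu(G)\le\frac{36}{\varepsilon}\,\E^\nu\sum_{t=s}^\sigma d_t.
\]
The phases are disjoint, and all but possibly the last end with an exit. Summing over $s$ gives $\E[N]\le1+\frac12\E[N]+36\varepsilon^{-1}\E[\cD_T]$, that is,
\begin{equation}\label{eqPhases}
\E[N]\le2+\frac{72}{\varepsilon}\E[\cD_T].
\end{equation}

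\medskip\noindent\textit{The error within a phase.}
Put $L_t=Z^q_t/Z^\nu_t$ and $L_{s-1}=1$. Summing the conditional increments of $\sqrt{L_t}$,
\[
\E^\nu\sum_{t=s}^\sigma\sqrt{L_{t-1}}\;h(q_t,p^\nu_{s,t})=1-\E^\nu\sqrt{L_\sigma}\le1 .
\]
Since $L_{t-1}>\varepsilon/4$ for $s\le t\le\sigma$, it follows that
\begin{equation}\label{eqInPhase}
\E^\nu\sum_{t=s}^\sigma h(q_t,p^\nu_{s,t})\le\frac2{\sqrt\varepsilon}\le1+\frac1\varepsilon .
\end{equation}

\medskip\noindent\textit{Return to the optimal filter.}
Let $s(t)$ be the start of the phase that contains $t$, with $s(t)=0$ if there is none. For $s\ge1$, the event $\{s(t)=s\}$ says that a phase starts at $s$ and has no exit before $t$. The second condition depends only on $(V,Y_{1:t-1})$. So, given $(V,Y_{1:t-1})$ and $s(t)=s$, the pdf of $Y_t$ is $p^\nu_{s,t}$. Given $(V,Y_{1:t-1})$ alone, it is $p_t$. Convexity of $h(q_t,\cdot)$ gives
\begin{equation}\label{eqConvex}
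\E[h(q_t,p_t)]\le\E\big[h(q_t,p^\nu_{s(t),t})\mathbf 1_{\{s(t)>0\}}\big]+\Pb(s(t)=0).
\end{equation}
By \eqref{eqInPhase}, the first terms sum over $t\le T$ to at most $(1+1/\varepsilon)\E[N]$.

If $s(t)=0$, then either $t$ is not admissible, or $t$ is available and $C_t=0$. Availability is determined before $C_t$ is drawn, so the expected number of times of the second kind is $(1/\varepsilon-1)\E[N]$. Therefore
\[
\E[\cE_T]\le\frac2\varepsilon\E[N]+\sum_{t=1}^T\Pb(t\text{ is not admissible}),
\]
and \eqref{eqPhases} completes the proof. \qed

\section{Proof of Theorem \ref{thState}}\label{apState}

We need a forgetting bound that holds for arbitrary likelihoods. It follows from the erasure argument for the contraction of mutual information \citep{PolyanskiyWu17}.

\begin{lemma}\label{lemForget}
In the Doeblin case, let $Z,Z'$ be the pdfs of $Y_{1:n}$ under two initial laws, and let $\pi_n,\pi_n'$ be the corresponding optimal filters. For $f:\cX\to[0,1]$,
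\[
\int(Z\wedge Z')\,\big((f,\pi_n)-(f,\pi'_n)\big)^2\,dy_{1:n}\le2(1-\varepsilon)^n .
\]
\end{lemma}

\begin{proof}
Choose between the two initial laws with a fair bit $B$, and use the coins of Appendix \ref{apUniform}. Let $I_t=I(B;X_t|Y_{1:t})$ be the conditional mutual information. Since $Y_t$ is generated from $X_t$ alone, and $C_t$ is independent of the past,
\[
I_t\le I(B;X_t|Y_{1:t-1})\le I(B;X_t|Y_{1:t-1},C_t)\le(1-\varepsilon)I_{t-1}.
\]
In the last step, $X_t$ is independent of the past when $C_t=1$, and data processing applies when $C_t=0$. Thus $I_n\le(1-\varepsilon)^n\log2$.

The posterior probabilities of $B$ are $u=Z/(Z+Z')$ and $1-u$. By Pinsker's inequality, the mutual information given $Y_{1:n}=y_{1:n}$ is at least $2u(1-u)((f,\pi_n)-(f,\pi_n'))^2$. Integrate against $(Z+Z')/2$ and use $ZZ'/(Z+Z')\ge(Z\wedge Z')/2$.
\end{proof}

Fix $t>n$, put $s=t-n$, and condition on $(V,U_{0:s},Y_{1:s})$. Let $\Pb$ and $\hQ$ now denote the laws of $(U_{s+1:t},Y_{s+1:t})$ with these variables fixed, and put $H=\sqrt{2h_t(\Pb,\hQ)}$. Under $\Pb$, the observations have the pdf $Z$ of the model started from $\pi_s$. By \eqref{eqUnbiased}, under $\hQ$ they have the pdf $Z'$ of the model started from $\hat\pi_s$. Let $\pi_t'$ be the optimal filter of the latter model, defined arbitrarily where $Z'=0$.

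Again by \eqref{eqUnbiased}, $(f,\pi'_t)$ is the $\hQ$-conditional mean of $(f,\hat\pi_t)$ given the observations. Jensen's inequality under $\hQ$ and two applications of \eqref{eqTransfer} give
\[
\|m_t-(f,\pi_t')\|_{L_2(\Pb)}\le\|m_t-(f,\hat\pi_t)\|_{L_2(\Pb)}+2H .
\]
Next, $\sqrt Z\le\sqrt{Z\wedge Z'}+|\sqrt Z-\sqrt{Z'}|$ and $\int(\sqrt Z-\sqrt{Z'})^2\le H^2$. So Lemma \ref{lemForget} gives
\[
\|(f,\pi_t')-(f,\pi_t)\|_{L_2(\Pb)}\le\sqrt{2(1-\varepsilon)^n}+H .
\]
By \eqref{eqChainUp}, $H^2$ is at most eight times the conditional mean of $\hE_t-\hE_s$. Add the two displays, square, and remove the conditioning:
\[
\|m_t-(f,\pi_t)\|_2^2\le3\|m_t-(f,\hat\pi_t)\|_2^2+216\,\E[\hE_t-\hE_{t-n}]+6(1-\varepsilon)^n .
\]
Sum over $n<t\le T$, and bound each term with $t\le n$ by one. The result follows from \eqref{eqEta} and $1/T\le\eta_T$. \qed

\section{Proof of Theorem \ref{thAdaptive}}\label{apAdaptive}

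We first show that some finite number of particles is sufficient from every starting point.

\begin{lemma}\label{lemEnough}
Under the assumptions of Theorem \ref{thAdaptive}, there are integers $\ell$ and $M_*$ such that a BF with $M\ge M_*$ particles satisfies $\E[\hE_\ell]\le\theta\ell/8$, for all $\pi_0$ and $\hat\pi_0$.
\end{lemma}

\begin{proof}
Take $R=32/\theta$ and $\ell\ge32/(\varepsilon\theta)$. Use a single phase as in Appendix \ref{apUniform}, with $\hat p_t$ in place of $q_t$ and the upward threshold $R$ in place of $2$. It starts at the first time with $C_s=1$, after $1/\varepsilon-1$ steps on average. The proofs of \eqref{eqInPhase} and \eqref{eqConvex} apply with the seeds of the BF in place of $V$. Charging an error of one to each step after an exit, we get
\[
\E[\hE_\ell]\le\frac2\varepsilon+\ell\Big(\frac1R+\gamma_M\Big).
\]
Here $\gamma_M$ is the supremum, over the measure held by the BF before the phase, of the probability of a downward exit within $\ell$ steps. It suffices to prove that $\gamma_M\to0$.

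Relabel time so that $s=1$. Fix $t\le\ell$ and a record with $0<Z_u^\nu<\infty$ for all $u\le\ell$, which holds almost surely. For $k\ge1$ and $u\le t$, let
\[
\varphi_u(x)=\E\Big[\prod_{r=u}^t\big(g^{y_r}(X_r)\wedge k\big)\,\Big|\,X_u=x\Big]\le k^\ell .
\]
By monotone convergence we can choose $k$, depending only on $t$ and the record, so that $(\varphi_1,\nu)\ge Z_t^\nu/2$.

Put $\Gamma_u=\hat Z_{u-1}(\varphi_u,\hat\xi_u)$. Given $\hat\pi_0$, the mean of $\Gamma_1$ is at least $\varepsilon Z_t^\nu/2$. For $u<t$,
\[
\E[\Gamma_{u+1}|U_{0:u}]=\hat Z_{u-1}\int g^{y_u}(x)\,\big(\varphi_{u+1},\kappa(\cdot|x)\big)\,\hat\xi_u(dx)\ge\Gamma_u .
\]
Also $\hat Z_t\ge\Gamma_t$, and the conditional variance of $\Gamma_u$ given $U_{0:u-1}$ is at most $\hat Z_{u-1}^2k^{2\ell}/M$.

A downward exit at time $t$ therefore forces the martingale
\[
\sum_{u=1}^t\big(\Gamma_u-\E[\Gamma_u|U_{0:u-1}]\big)\mathbf 1_{\{\hat Z_{u-1}\le RZ^\nu_{u-1}\}}
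\]
to be at most $-\varepsilon Z_t^\nu/4$. By Chebyshev's inequality, this has conditional probability at most
\[
\frac{16R^2k^{2\ell}}{M\varepsilon^2(Z_t^\nu)^2}\sum_{u=0}^{t-1}(Z_u^\nu)^2 .
\]
The bound does not depend on $\hat\pi_0$ and tends to zero as $M\to\infty$. Sum over $t\le\ell$, truncate at one, and integrate over the record by dominated convergence.
\end{proof}

At any time $s$, given the observations and all the randomness used by the algorithm so far, $X_s$ has law $\pi_s$. Lemma \ref{lemEnough} and Theorem \ref{thUniform} can therefore be applied conditionally on this past, to any interval contained in one block.

\medskip\noindent\textit{Part (a).}
Suppose that $M_n\ge M_*$, and cut block $n$ into intervals of length $\ell$ and a shorter remainder. By Lemma \ref{lemEnough} and the triangle inequality, the sum of $\tilde d_t$ over each interval has conditional mean at most $\theta\ell/2$. The Azuma--Hoeffding inequality gives $\Pb(M_n\ge M_*,\,b_n>\theta)\le e^{-cn}$ for some $c>0$ and all large $n$. By the Borel--Cantelli lemma, there is almost surely an $n_0$ such that, for $n\ge n_0$, $b_n>\theta$ implies $M_n<M_*$. Hence $M_n\le\max\{M_{n_0},2M_*\}$ for all $n\ge n_0$.

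\medskip\noindent\textit{Part (b).}
Let $T_n=Wn(n+1)/2$ be the end of block $n$. For $n\ge n_0$, let $j$ be the last index in $[n_0,n]$ with $c_j\le\theta$, or $j=n_0$ if there is none. No halving takes place at the ends of blocks $j+1,\ldots,n$. Each of these blocks whose mean exceeds $\theta$ doubles a number of particles smaller than $M_*$, so there are at most $1+\log_2M_*$ such blocks. It follows that
\[
T_n(c_n-\theta)\le T_{n_0}+(1+\log_2M_*)\,nW,
\]
and hence $\limsup_nc_n\le\theta$.

Within a block the two BFs use independent seeds. By Theorem \ref{thUniform}, the variables
\[
\zeta_n=\cE_{T_n}-\cE_{T_{n-1}}-\frac{144}{\varepsilon^2}\,nWb_n-\frac4\varepsilon
\]
have non-positive conditional means given the past at time $T_{n-1}$. They are bounded by a constant times $n$, and $\sum_nn^2/T_n^2<\infty$. The strong law for martingales gives $\limsup_nT_n^{-1}\sum_{i\le n}\zeta_i\le0$ almost surely. Therefore $\limsup_n\cE_{T_n}/T_n\le144\theta/\varepsilon^2$. Since $T_{n+1}/T_n\to1$, the bound holds along all $T$. Exchanging the roles of the two BFs gives the bound for $\hE_T$.

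\medskip\noindent\textit{Part (c).}
The variables $\tilde d_t-d_t$ are bounded martingale differences. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, their block mean exceeds $\theta/2$ only finitely often. On every other block with $b_n>\theta$, the mean of $d_t$ exceeds $\theta/2$. Since $d_t\le2h(\hat p_t,p_t)+2h(q_t,p_t)$, one of the two mean errors exceeds $\theta/8$. \qed

\end{document}
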